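# The Smallest Feasible State Constraint under Input Amplitude and Rate Limits: A Sharp Law for Slow Actuators and Nondegenerate Stable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far feedback through a slow actuator can lower the worst-case state peak of an uncertain, stable, multi-input linear plant. The plant starts at rest, its state is measured, and the disturbance ranges over a Euclidean ball. We assume that the open-loop worst case is unique up to sign and nondegenerate, and that the worst plant has distinct eigenvalues and a single slowest mode, visible in the worst direction. For an amplitude limit $\bar{\mathcal U}_1$ and a rate limit $\varepsilon\to0$, the best reduction over all causal controllers is
$$\|g\|\min\{\bar{\mathcal U}_1,\ \mu^{-1}\varepsilon\log(1/\varepsilon)\}+O(\varepsilon),$$
where $g$ is a static gain of the worst plant. If the slowest mode is real, $\mu=2\lambda_1$. If it oscillates, $\mu=\max\{2\lambda_1,2\lambda_2-\lambda_1\}$. Here $\lambda_1<\lambda_2$ are the two slowest visible decay rates. An explicit controller attains the law without online optimization and without knowing the true plant. In the oscillatory case, linear controllers achieve only $O(\varepsilon)$.

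## I. Introduction

A constrained control design begins by asking whether the constraints can be met at all. Model reference adaptive control (MRAC) has been developed for input amplitude and rate limits [2] and for state and amplitude limits [3], [4]. Rate limits have also been included in adaptive predictive control [5]. Ghosh and Bhasin [1] treat all three constraints for a stable uncertain plant with an unmatched disturbance, using two layers of barrier Lyapunov functions.

The rate limit does not appear in the feasibility conditions of [1]. This suggests a question: *how much state constraint does a given input rate buy, and what kind of controller can collect it?*

Existing results answer neighbouring questions. Invariant set methods characterize feasibility through computations carried out for each plant and each set of limits [6], [7]. Yoon, Hussain and Annaswamy [8] give necessary and sufficient conditions for a particular barrier-based governor under amplitude limits. Closest to the present work are [9] and [10]. Seiler, Ozdemir and Balas [9] find the optimal peak under a rate limit for a one-state plant with disturbance preview. Trodden, Maestre and Ishii [10] obtain closed-form sufficient conditions for infeasibility in discrete time by testing support functions in opposite directions. Our lower bound also uses two opposite directions. To our knowledge, matching asymptotic bounds over all causal rate-limited controllers have not been obtained for plants of arbitrary order.

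The answer rests on one observation. To drive the state within $\varepsilon$ of its open-loop peak, the disturbance must follow an almost fixed pattern for a time of order $\log(1/\varepsilon)$. It therefore provides a preview of itself. The controller, however, needs the *sign* of the coming peak, and a resonant disturbance looks the same for both signs after a shift by half a period. The sign must then be read from the second mode.

The contributions are as follows.

(i) For stable plants with a nondegenerate worst case (Assumptions 1 and 2), the smallest feasible state bound is determined up to $O(\varepsilon)$, uniformly in the amplitude limit. For an oscillatory slowest mode, the formula changes at $\lambda_2/\lambda_1=3/2$.

(ii) Under the same assumptions, a disturbance observer, a static nonlinearity and a scalar rate limiter attain this bound.

(iii) For an oscillatory slowest mode, linear controllers, including time-varying ones, cannot obtain the logarithm. Nonlinear controllers are known to outperform linear ones in some peak-to-peak problems [11]. Here, if $g\neq0$ and $\mu<\infty$, the ratio of the required actuator rates is unbounded on one fixed plant.

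(iv) For every compact class of stable plants, a controller with square-integrable input rate cannot guarantee a smaller peak than zero input. This includes the controller of [1].

Throughout, $\|\cdot\|$ is the Euclidean or induced norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius product and norm. We write $[y]_a^b=\min\{b,\max\{a,y\}\}$, $\operatorname{sat}y=[y]_{-1}^{1}$ and $\operatorname{dir}a=a/\|a\|$, with $\operatorname{dir}0=0$. We often use
$$\|\operatorname{dir}a-\operatorname{dir}b\|\le 2\|a-b\|/\|a\|,\qquad a\ne0. \tag{1}$$
The positive constants $c,C$ may change from line to line. They do not depend on the input limits, the true plant, the disturbance or time.

## II. Problem Formulation

The plant is
$$\dot x=Ax+Bu+d,\qquad x(0)=0,\quad u(0)=0, \tag{2}$$
with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and known $B$. The disturbance is measurable and satisfies $\|d(t)\|\le1$. Other disturbance bounds follow by scaling. All signals are extended by zero to negative times.

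The unknown constant matrix $A$ lies in a known compact set $\mathcal A$ of Hurwitz matrices. The matching condition of [1] gives the class
$$\mathcal A=\{A_r-BK:\ \|K\|\le\bar K\}, \tag{3}$$
which is of this kind when $A_r$ is Hurwitz and $\bar K$ is small. The constraints are the following.

**State constraint:** $|x(t)|_{\mathcal S}:=\max_{p\in\mathcal S}p^Tx(t)\le\bar{\mathcal X}$, where $\mathcal S=-\mathcal S\subset\mathbb R^n\setminus\{0\}$ is compact. The unit sphere gives the Euclidean constraint of [1]. The ellipsoid $\mathcal S_W=\{p:p^TW^{-1}p=1\}$ gives $\sqrt{x^TWx}$, and a finite set gives bounds on individual outputs.

**Input amplitude constraint:** $\|u(t)\|\le\bar{\mathcal U}_1$.

**Input rate constraint:** $u$ is absolutely continuous and $\|\dot u(t)\|\le\varepsilon$.

A *policy* is a deterministic causal controller that gives a unique solution satisfying both input constraints for every $A$ and $d$. It may use any fixed reference signal. Its peak and the smallest feasible state bound are
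$$J=\sup_{A,d,t}|x(t)|_{\mathcal S},\qquad \mathcal X^*(\bar{\mathcal U}_1,\varepsilon)=\inf_{\text{policies}}J.$$
The objective is to find $\mathcal X^*$ for small $\varepsilon$. We take $\varepsilon\le1/e$ and write $L=\log(1/\varepsilon)$.

Let $z(t)=\int_0^\infty e^{As}d(t-s)\,ds$ be the response with zero input. Its worst-case peak is
$$\mathcal X_0=\max_{\mathcal A\times\mathcal S}h(A,p),\qquad h(A,p)=\int_0^\infty\|e^{A^Ts}p\|\,ds .$$
Integration by parts gives
$$x(t)=z(t)-A^{-1}Bu(t)+\int_0^tA^{-1}e^{As}B\dot u(t-s)\,ds, \tag{4}$$
and the last term has norm at most $C\varepsilon$.

## III. Proposed Methodology

Fix a maximizer $(A_*,p_*)$ of $h$, and define
$$q(s)=e^{A_*^Ts}p_*,\qquad \nu(s)=\operatorname{dir}q(s),\qquad g=-(A_*^{-1}B)^Tp_* .$$
Thus $\nu(s)$ is the worst disturbance $s$ time units before the peak, and $g^T$ is the static gain from $u$ to $p_*^Tx$.

**Assumption 1.** There is $c_0>0$ such that, on $\mathcal A\times\mathcal S$,
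$$h(A,p)\le\mathcal X_0-c_0\Big(\|A-A_*\|^2+\min_\pm\|p\mp p_*\|^2\Big).$$

**Assumption 2.** The eigenvalues of $A_*$ are distinct. Those of largest real part are either one real eigenvalue $\zeta_1=-\lambda_1$ (the *real case*) or one pair $\zeta_1,\bar\zeta_1=-\lambda_1\pm i\omega$ with $\omega>0$ (the *oscillatory case*). An eigenvector $v_1$ for $\zeta_1$ satisfies $v_1^Tp_*\ne0$.

**Remark 1.** If $\mathcal A$ and $\mathcal S$ are finite, Assumption 1 only says that the maximizer is unique up to sign. Proposition 1 below treats ellipsoids and the class (3).

Call an eigenvalue of $A_*$ *visible* if its eigenvector $v$ satisfies $v^Tp_*\neq0$. In the oscillatory case, let $\zeta_2$ have the largest real part among the visible eigenvalues other than $\zeta_1,\bar\zeta_1$. Let $v_2$ be its eigenvector, and put $\lambda_2=-\operatorname{Re}\zeta_2$ and $\beta=\lambda_2-\lambda_1>0$. If there is no such eigenvalue, put $\lambda_2=\beta=\infty$. Define
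$$\mu=\begin{cases}2\lambda_1&\text{in the real case,}\\ \max\{2\lambda_1,\ 2\lambda_2-\lambda_1\}&\text{in the oscillatory case.}\end{cases} \tag{5}$$

Normalize $v_j^Tp_*=1$, so that $v_j^Tq(s)=e^{\zeta_js}$. This identity and the modal expansion of $q$ give a constant $\varrho_0$ with
$$0<\varrho_0\le\varrho(s):=e^{-\lambda_1s}/\|q(s)\|\le C,\qquad s\ge0. \tag{6}$$

We now construct the controller. Let
$$T=\min\{\bar{\mathcal U}_1/\varepsilon,\ L/\mu\}.$$
If $g=0$ or $\mu=\infty$, take $u\equiv0$. Otherwise set $\eta=1/4$ in the real case and $\eta=1/(4+16\omega/\beta)$ in the oscillatory case, and let $k=2\|A_*\|(1+1/\eta)$. The first layer is a standard disturbance observer [12], built on the worst plant:
$$\dot{\hat x}=A_*x+Bu+w,\qquad w=k(x-\hat x),\qquad \hat x(0)=0,\qquad y_j=v_j^Tw. \tag{7}$$
The second layer estimates the time $\hat\tau$ remaining until a peak, and the sign of that peak:
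$$\hat\tau=\frac1\beta\log\frac{\max\{|y_1|,\varepsilon\}}{\max\{|y_2|,\varepsilon\}},\qquad
\chi=\operatorname{sat}\Big(\frac2{\varrho_0}\operatorname{Re}\big(y_1e^{-i\omega\hat\tau}\big)\Big)\,[T-\hat\tau]_0^T. \tag{8}$$
In the real case, (8) is replaced by $\chi=T\operatorname{sat}(2y_1/\varrho_0)$. The input is
$$\dot\xi=\operatorname{sat}(\chi-\xi),\qquad\xi(0)=0,\qquad u=-\varepsilon\,\xi\operatorname{dir}g. \tag{9}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are $\varepsilon_0,C>0$, depending only on $(\mathcal A,B,\mathcal S)$, such that the following hold for all $\varepsilon\le\varepsilon_0$ and all $\bar{\mathcal U}_1>0$.*

*(i) Every policy has $J\ge\mathcal X_0-\|g\|\varepsilon T-C\varepsilon$, even if it is given $A$ and the past of $d$.*

*(ii) The controller above satisfies both input constraints and keeps all closed-loop signals bounded. If $d(t)\to0$, then $x(t)\to0$ and $u(t)\to0$.*

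*(iii) This controller has $J\le\mathcal X_0-\|g\|\varepsilon T+C\varepsilon$.*

*Consequently,*
$$\boxed{\ \mathcal X^*(\bar{\mathcal U}_1,\varepsilon)=\mathcal X_0-\|g\|\min\Big\{\bar{\mathcal U}_1,\ \frac{\varepsilon}{\mu}\log\frac1\varepsilon\Big\}+O(\varepsilon).\ } \tag{10}$$

*Proof.* The first part proves (i) using two disturbances with a common past. The second proves (ii) and describes the observer output before a nearly worst peak. The third shows that the input then arrives in time, which gives (iii).

**Part 1: the lower bound.** Take $A=A_*$. Fix $N>0$ and $\tau_+,\tau_-\ge0$, and put $t_\pm=N+\tau_\pm$. Define
$$d_\pm(t)=\begin{cases}\operatorname{dir}\big(q(t_+-t)-q(t_--t)\big),&0\le t\le N,\\ \pm\nu(t_\pm-t),&N<t\le t_\pm,\end{cases}$$
and $d_\pm=0$ afterwards. The corresponding responses satisfy
$$p_*^T\big(z_+(t_+)-z_-(t_-)\big)=\int_0^N\|q(s+\tau_+)-q(s+\tau_-)\|\,ds+\int_0^{\tau_+}\|q\|+\int_0^{\tau_-}\|q\| .$$
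As $N\to\infty$, this tends to $2\mathcal X_0-D$, where
$$D=\int_0^\infty\Big(\|q(s+\tau_+)\|+\|q(s+\tau_-)\|-\|q(s+\tau_+)-q(s+\tau_-)\|\Big)ds .$$
By causality the two inputs agree up to time $N$. Hence
$$\|u_+(t_+)-u_-(t_-)\|\le\min\{2\bar{\mathcal U}_1,\ \varepsilon(\tau_++\tau_-)\}.$$
Since $2J\ge p_*^T(x_+(t_+)-x_-(t_-))$, equation (4) gives
$$J\ge\mathcal X_0-\frac D2-\|g\|\min\Big\{\bar{\mathcal U}_1,\ \varepsilon\,\frac{\tau_++\tau_-}2\Big\}-C\varepsilon. \tag{11}$$
Neither assumption has been used so far.

First choose $\tau_+=0$ and $\tau_-=L/\lambda_1$. By (6), $D\le2\int_{\tau_-}^\infty\|q\|\le C\varepsilon$. This proves (i) whenever $\mu=2\lambda_1$.

In the oscillatory case there is a second choice. Let $\Theta=\pi/\omega$. The slowest pair cancels in $q(s+\Theta)+e^{-\lambda_1\Theta}q(s)$, so this vector has norm at most $Ce^{-\lambda_2s}$. By (1) and (6),
$$\|\nu(s)+\nu(s+\Theta)\|\le Ce^{-\beta s}, \tag{12}$$
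and the left side vanishes if $\beta=\infty$. For nonzero $a,b$,
$$\|a\|+\|b\|-\|a+b\|\le\|b\|-b^T\operatorname{dir}a=\tfrac12\|b\|\,\|\operatorname{dir}a-\operatorname{dir}b\|^2 .$$
Take $\tau_-=\tau_++\Theta$, $a=q(s+\tau_+)$ and $b=-q(s+\tau_-)$. It follows that $D\le Ce^{-(\lambda_1+2\beta)\tau_+}$, and that $D=0$ if $\beta=\infty$. With $\tau_+=L/(\lambda_1+2\beta)$ we have $D\le C\varepsilon$. Since $\lambda_1+2\beta=2\lambda_2-\lambda_1$, (11) now proves (i) in the remaining case.

**Part 2: boundedness and the observer.** If $g=0$ or $\mu=\infty$, then $u\equiv0$ and (ii), (iii) are immediate. Assume otherwise.

The right-hand sides of (7)–(9) are locally Lipschitz. Since $|\chi|\le T$, we have $|\xi|\le T$ and $|\dot\xi|\le1$. Thus $\|u\|\le\varepsilon T\le\bar{\mathcal U}_1$ and $\|\dot u\|\le\varepsilon$. Also
$$\varepsilon T\le\varepsilon L/\mu\le C\sqrt\varepsilon, \tag{13}$$
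so $\|x\|\le C$. The observer satisfies
$$\dot w=k(f-w),\qquad f=d+(A-A_*)x. \tag{14}$$
Hence solutions are unique, global and bounded. If $d\to0$, then (9), (8), (14) and (2) give, in that order,
$$\limsup|\xi|\le\limsup|\chi|\le CT\limsup\|w\|\le CT\limsup\|x\|\le C\varepsilon T\limsup|\xi| .$$
For small $\varepsilon$ we have $C\varepsilon T<1$, so all these limits vanish. This proves (ii).

For (iii), fix $A$, $d$, a time $t$ and $p\in\mathcal S$. We must show
$$p^Tx(t)\le\mathcal X_0-\|g\|\varepsilon T+C\varepsilon. \tag{15}$$
The closed loop is odd in $d$. Replacing $(p,d)$ by $(-p,-d)$ if necessary, assume $\|p-p_*\|\le\|p+p_*\|$. With $b(s)=e^{A^Ts}p$, define the deficit
$$\delta:=\mathcal X_0-p^Tz(t)=\big(\mathcal X_0-h(A,p)\big)+\int_0^\infty\big(\|b(s)\|-b(s)^Td(t-s)\big)ds. \tag{16}$$
Both terms on the right are nonnegative. Assumption 1 therefore gives
$$\|A-A_*\|+\|p-p_*\|\le C\sqrt\delta. \tag{17}$$
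By variation of constants and Gronwall's inequality, there is a constant $\delta_0>0$ such that $\delta\le\delta_0$ implies
$$\|b(s)-q(s)\|\le C\sqrt\delta\,e^{-3\lambda_1s/4}. \tag{18}$$
If $\delta>\delta_0$, then $p^Tx(t)\le\mathcal X_0-\delta_0+C\varepsilon T$, and (15) holds for small $\varepsilon$ by (13). From now on, let $\delta\le\delta_0$.

For vectors $a\neq0$, $b$ and $\|d\|\le1$,
$$\|a\|\,\|d-\operatorname{dir}a\|^2\le8\big(\|b\|-b^Td\big)+16\|a-b\|^2/\|a\|. \tag{19}$$
Indeed, if $\|a-b\|\ge\|a\|/2$, the left side is at most $4\|a\|$ and the last term suffices. Otherwise $\|a\|\le2\|b\|$, and (19) follows from (1) and $\|b\|\|d-\operatorname{dir}b\|^2\le2(\|b\|-b^Td)$.

Apply (19) to $q(s)$, $b(s)$ and $d(t-s)$, and integrate using (6), (16) and (18). Since $\|f-d\|\le C\sqrt\delta$ by (17), we obtain
$$\int_0^\infty e^{-\lambda_1s}\|f(t-s)-\nu(s)\|^2ds\le C\delta. \tag{20}$$

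The ideal observer outputs are $y_j^*(\tau)=v_j^T\nu(\tau)=e^{\zeta_j\tau}/\|q(\tau)\|$. They satisfy
$$y_1^*(\tau)=\varrho(\tau)e^{i\omega\tau},\qquad|y_2^*(\tau)|=\varrho(\tau)e^{-\beta\tau}. \tag{21}$$
In the real case, only $j=1$ is used and $\omega=0$. The logarithmic derivative of $y_j^*$ is $\zeta_j-\nu^TA_*^T\nu$, which has modulus at most $2\|A_*\|$. By the choice of $k$,
$$\Big|\int_0^\infty ke^{-ks}y_j^*(\tau+s)\,ds-y_j^*(\tau)\Big|\le|y_j^*(\tau)|\int_0^\infty ke^{-ks}\big(e^{2\|A_*\|s}-1\big)ds=\eta|y_j^*(\tau)| .$$
For every $\tau\ge0$, including $\tau>t$, (14) gives $w(t-\tau)=\int_0^\infty ke^{-ks}f(t-\tau-s)\,ds$. As $2k>\lambda_1$, the Cauchy–Schwarz inequality and (20) yield
$$|y_j(t-\tau)-y_j^*(\tau)|\le\eta|y_j^*(\tau)|+C\sqrt\delta\,e^{\lambda_1\tau/2}.$$

For a constant $C_1\ge1$, put
$$R=C_1+\log(1+\delta/\varepsilon),\qquad\ell=L-R,\qquad r(\tau)=\eta\varrho_0e^{(\lambda_1\tau-\ell)/2}.$$
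Then $r(\tau)=\eta\varrho_0e^{C_1/2}\sqrt{\delta+\varepsilon}\,e^{\lambda_1\tau/2}$. Fixing $C_1$ large enough, we have for all $\tau\ge0$
$$|y_j(t-\tau)-y_j^*(\tau)|\le\eta|y_j^*(\tau)|+r(\tau),\qquad r(\tau)\ge\varepsilon,\qquad\ell\ge\mu T-R. \tag{22}$$

**Part 3: the input arrives in time.** We claim that, for a constant $C_2$,
$$\chi(t-\tau)\ge T-\tau-C_2R\qquad\text{for all }\tau\ge0. \tag{23}$$
In the cases below, $y_j$, $\hat\tau$ and $\chi$ are evaluated at $t-\tau$, while $y_j^*$, $\varrho$ and $r$ are evaluated at $\tau$.

*Case 1: $\lambda_1\tau>\ell$.* Since $\mu\ge2\lambda_1$, (22) gives $\tau\ge2T-R/\lambda_1$. Hence $\chi\ge-T\ge T-\tau-R/\lambda_1$.

If instead $\lambda_1\tau\le\ell$, then $r\le\eta|y_1^*|$, so
$$|y_1/y_1^*-1|\le2\eta,\qquad|y_1|\ge\varrho_0/2. \tag{24}$$
In the real case this gives $\chi=T$, and (23) is proved. Two oscillatory cases remain.

*Case 2: $(\lambda_1+2\beta)\tau\le\ell$.* Now also $r\le\eta|y_2^*|$, so $|y_2/y_2^*-1|\le2\eta$. For both $j$ we have $|y_j|\ge\eta|y_j^*|\ge r\ge\varepsilon$. By (8) and (21),
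$$|\hat\tau-\tau|\le\frac1\beta\log\frac{1+2\eta}{1-2\eta}\le\frac{8\eta}\beta .$$
By (24) and the choice of $\eta$,
$$\operatorname{Re}\big(y_1e^{-i\omega\hat\tau}\big)\ge\varrho\,(1-2\eta-8\eta\omega/\beta)=\varrho/2 .$$
The saturated factor in (8) thus equals one, and $\chi=[T-\hat\tau]_0^T\ge T-\tau-2/\beta$.

*Case 3: $\lambda_1\tau\le\ell<(\lambda_1+2\beta)\tau$.* Here the disturbance can make the estimated sign wrong, so we bound the size of a wrong command. Put $\tau'=(\ell-\lambda_1\tau)/(2\beta)$. Then $0\le\tau'<\tau$ and $r=\eta\varrho_0e^{-\beta\tau'}$. By (21) and (22), $\max\{|y_2|,\varepsilon\}\le Ce^{-\beta\tau'}$. Together with (24), this gives $\hat\tau\ge\tau'-C$. Using both entries of the maximum in (5),
$$\mu T-R\le\ell=\lambda_1(\tau-\tau')+(\lambda_1+2\beta)\tau'\le\frac\mu2(\tau+\tau').$$
Hence $\tau'-T\ge T-\tau-2R/\mu$. Since $\tau'<\tau$, also $0\ge T-\tau-R/\mu$. Therefore
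$$\chi\ge\min\{0,\ \hat\tau-T\}\ge T-\tau-2R/\mu-C .$$
As $R\ge1$, this completes the proof of (23).

For $t'\le t$, let $\phi(t')=T-(t-t')-C_2R-1$. For very negative $t'$ we have $\xi(t')=0>\phi(t')$. Whenever $\xi\le\phi$, (23) gives $\chi-\xi\ge1$, so $\dot\xi=1=\dot\phi$. Thus $\xi$ never falls below $\phi$, and
$$\xi(t)\ge T-C-C\log(1+\delta/\varepsilon).$$
Now use (4), (17) and $g^Tu=-\varepsilon\|g\|\xi$:
$$\begin{aligned}p^Tx(t)&\le\mathcal X_0-\delta+g^Tu(t)+C\sqrt\delta\,\varepsilon T+C\varepsilon\\
&\le\mathcal X_0-\|g\|\varepsilon T+C\varepsilon-\delta+C\varepsilon\log(1+\delta/\varepsilon)+C\sqrt\delta\,\varepsilon T .\end{aligned}$$
By (13) and $\log(1+y)\le\sqrt y$, the last two terms total at most $C\sqrt{\delta\varepsilon}\le\delta+C^2\varepsilon/4$. This proves (15), and hence (iii). ∎

**Remark 2.** The two entries in (5) correspond to two disturbances. One drives the state to a peak and then builds the opposite peak afresh. The other sustains the resonance and postpones its choice of sign. The second is more damaging at leading order exactly when $\lambda_2>\frac32\lambda_1$. Part (i) also shows that knowing the true plant improves the worst-case bound by at most $O(\varepsilon)$.

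The next result describes what simpler designs can achieve.

**Theorem 2.** *Let $\mathcal A$ be any compact set of Hurwitz matrices.*

*(i) We have $\mathcal X_0-C\varepsilon L\le\mathcal X^*\le\mathcal X_0$. In particular, a feasibility condition that does not involve the rate limit cannot certify a state bound below $\mathcal X_0$.*

*(ii) If a policy has $\dot u\in\mathcal L_2$ for every $A$ and $d$, then $J\ge\mathcal X_0$. This holds for any input limits and any initial conditions.*

*(iii) Let Assumption 2 hold in the oscillatory case. Suppose that for $A=A_*$ a policy produces $u=u_0+\mathcal Qd$, where $u_0$ is fixed and $\mathcal Q$ is a causal linear operator, possibly time-varying and of infinite order. Then $J\ge\mathcal X_0-C\varepsilon$, with $C$ independent of the policy.*

*Proof.* Take $A=A_*$ throughout.

(i) We have $\|q(s)\|\le Ce^{-cs}$. Use (11) with $\tau_+=0$ and $\tau_-=L/c$. The upper bound is attained by $u\equiv0$.

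(ii) Let $d(t)=(-1)^j\nu(jN-t)$ for $(j-1)N<t\le jN$ and $j\ge1$. Then
$$(-1)^jp_*^Tz(jN)\ge\mathcal X_0-2\int_N^\infty\|q\| .$$
Since $\dot u\in\mathcal L_2$, the integral in (4) tends to zero, and $u(jN+N)-u(jN)\to0$. Nonzero initial conditions add only a decaying term to (4). Adding the inequalities for $j$ and $j+1$ and letting $j\to\infty$ gives $2J\ge2\mathcal X_0-4\int_N^\infty\|q\|$. Let $N\to\infty$.

(iii) For $\|d\|\le1$, the signal $\mathcal Qd$ is half the difference of the inputs for $d$ and $-d$. It is therefore $\varepsilon$-Lipschitz and vanishes at zero. By causality and scaling, for any bounded $d$ its Lipschitz constant on $[0,t]$ is at most $\varepsilon\sup_{[0,t]}\|d\|$.

Take $d_+(t)=\nu(N-t)$ on $[0,N]$ and $d_-(t)=-\nu(N+\Theta-t)$ on $[0,N+\Theta]$. By (12), $\|d_+(t)-d_-(t)\|\le Ce^{-\beta(N-t)}$ on $[0,N]$. Hence $\|\dot u_+-\dot u_-\|\le C\varepsilon e^{-\beta(N-t)}$ almost everywhere on that interval. Integrating, and adding $\varepsilon\Theta$ for the last half period, gives $\|u_+(N)-u_-(N+\Theta)\|\le C\varepsilon$. Meanwhile $p_*^T(z_+(N)-z_-(N+\Theta))\to2\mathcal X_0$ as $N\to\infty$. Now apply (4). ∎

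**Remark 3.** In the proof of [1, Theorem 1], a nonnegative function $V_\theta$ satisfies
$$\dot V_\theta=-\dot u^TM\dot u\big/\big(\bar{\mathcal U}_2'^2-\dot u^TM\dot u\big)$$
for every disturbance, where $M$ is positive definite and the denominator is positive. So $\dot u\in\mathcal L_2$, and Theorem 2(ii) applies to that controller for every tuning.

**Remark 4.** Let Assumptions 1 and 2 hold with $g\ne0$ and $\mu<\infty$, and fix $\bar{\mathcal U}_1$. By (10), the least rate that lowers the peak by $\Delta\to0$ is
$$(1+o(1))\,\frac{\mu\Delta}{\|g\|\log(1/\Delta)} .$$
In the oscillatory case, a linear controller needs a rate of at least $\Delta/C$.

It remains to show that the assumptions hold widely. Call $(A_r,\mathcal S)$ *regular* if Assumptions 1 and 2 hold for $\mathcal A=\{A_r\}$.

**Proposition 1.** *Let $A_r$ be Hurwitz with distinct eigenvalues, and let its eigenvalues of largest real part be one real eigenvalue or one conjugate pair.*

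*(i) The pair $(A_r,\mathcal S_W)$ is regular for Lebesgue-almost every positive definite $W$.*

*(ii) Let $\mathcal S$ be finite or an ellipsoid $\mathcal S_W$, and let $(A_r,\mathcal S)$ be regular with worst direction $p_r$. Then $(A,\mathcal S)$ is regular for all $A$ near $A_r$. If $B^T\nabla_Ah(A_r,p_r)$ has rank $m$, then the class (3) satisfies Assumptions 1 and 2 for all small $\bar K>0$.*

*Proof.* (i) The set $\mathcal R=\{\int_0^\infty e^{A_rs}d(s)\,ds:\|d\|\le1\}$ is compact and symmetric, with support function $h(A_r,\cdot)$. The function $F(W)=\max_{z\in\mathcal R}z^TWz$ is convex and globally Lipschitz on the symmetric matrices. It equals $\mathcal X_0^2$ when $W$ is positive definite.

We use a standard route to generic quadratic growth (compare [13]). Alexandrov's theorem [14, Sec. 6.4] states that a finite convex function has a second-order expansion almost everywhere. Hence, for almost every $W$, there are a symmetric $G$ and a constant $C$ such that
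$$F(W+E)\le F(W)+\langle G,E\rangle+C\|E\|_F^2$$
for all symmetric $E$. Large $E$ are covered by the Lipschitz bound. For $z\in\mathcal R$, the choice $E=(zz^T-G)/(2C)$ gives
$$\|zz^T-G\|_F^2\le4C\big(F(W)-z^TWz\big).$$
Thus $G=z_*z_*^T$ for a maximizer $z_*\ne0$. Since $\|zz^T-z_*z_*^T\|_F^2\ge\frac12\|z-z_*\|^2\|z+z_*\|^2$, it follows that
$$\min_\pm\|z\mp z_*\|^2\le C\big(\mathcal X_0-\sqrt{z^TWz}\big).$$
Given $p\in\mathcal S_W$, choose $z\in\mathcal R$ with $p^Tz=h(A_r,p)=:\mathcal X_0-\delta$. Then $\sqrt{z^TWz}\ge\mathcal X_0-\delta$, and expanding the square gives $\|W^{-1/2}(p-Wz/\mathcal X_0)\|^2\le2\delta/\mathcal X_0$. So $p$ is within $C\sqrt\delta$ of $\pm p_*$, where $p_*=Wz_*/\mathcal X_0$. This is Assumption 1.

For $p\ne0$, the unique maximizer of $p^Tz$ on $\mathcal R$ is
$$Z(p)=\int_0^\infty e^{A_rs}\operatorname{dir}(e^{A_r^Ts}p)\,ds\ne0 .$$
If $v_1^Tp_*=0$, then $WZ(p)=p$ for the nonzero point $p=\mathcal X_0p_*$ of the proper subspace $\{p:v_1^Tp=0\}$. Divide the nonzero points of this subspace into finitely many pieces according to which modes are visible from $p$.

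On one piece, let $\lambda$ be the slowest visible decay rate. Locally on that piece, $\|e^{A_r^Ts}p\|\ge ce^{-\lambda s}$ and $\|e^{A_r^Ts}(p-p')\|\le Ce^{-\lambda s}\|p-p'\|$. So $Z$ is locally Lipschitz there by (1). Where $Z_i(p)\neq0$, the equation $WZ(p)=p$ determines row $i$ of $W$ from $p$ and the other $n(n-1)/2$ free entries. The exceptional $W$ thus lie in countably many Lipschitz images of subsets of $\mathbb R^{n(n+1)/2-1}$, which form a null set.

(ii) The slowest eigenvalue and its eigenvector vary continuously. Near $(A_r,p_r)$ we therefore have $\|e^{A^Ts}p\|\ge ce^{-7\lambda_1s/6}$, while $e^{A^Ts}p$ and its derivatives in $(A,p)$ up to order three are $O(e^{-5\lambda_1s/6})$. The derivatives of $\|e^{A^Ts}p\|$ up to order three are then $O(e^{-\lambda_1s/6})$. Hence $h$ is $C^3$ near $(A_r,p_r)$.

For an ellipsoid, Assumption 1 makes the Hessian along $\mathcal S$ negative definite. The implicit function theorem and compactness give a $C^2$ map $p(A)$ with
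$$h(A,p)\le H(A)-c\min_\pm\|p\mp p(A)\|^2,\qquad H(A)=h(A,p(A)), \tag{25}$$
for $A$ near $A_r$ and all $p\in\mathcal S$. For finite $\mathcal S$, (25) holds with $p(A)=p_r$. Assumption 2 persists by continuity, which proves the first claim.

Let $K_*$ maximize $\Phi(K)=H(A_r-BK)$ over $\|K\|\le\bar K$. Write the reduced singular value decomposition $\nabla\Phi(K_*)=U\Sigma V^T$, with columns $U_i,V_i$. For small $\bar K$, the rank condition gives $\sigma_i\ge c$ for $i=1,\dots,m$, with $c$ independent of $\bar K$. For $\|K\|\le\bar K$,
$$\langle\nabla\Phi(K_*),\bar KUV^T-K\rangle=\sum_i\sigma_i(\bar K-U_i^TKV_i)\ge\frac c{2\bar K}\sum_i\|K^TU_i-\bar KV_i\|^2 .$$
The last sum is $\|K-\bar KUV^T\|_F^2$. First-order optimality therefore forces $K_*=\bar KUV^T$. Taylor's formula now gives
$$\Phi(K)\le\Phi(K_*)-\Big(\frac c{2\bar K}-C\Big)\|K-K_*\|_F^2,$$
with $C$ independent of $\bar K$. For small $\bar K$, this inequality, (25) and the Lipschitz continuity of $p(A)$ give Assumption 1. ∎

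## IV. Worked Examples

The examples evaluate (10) analytically. No simulations are used.

**The aircraft model of [1].** Take this plant as known, and constrain its pitch angle, so that $\mathcal S=\{\pm e_1\}$:
$$A=\begin{pmatrix}0&4&0&0\\-15&-15.85&-4.02&-5.7\\0&0&0&4\\-6.85&-9.9&-8&-9.8\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\0.2&0\\0&0\\0&0.2\end{pmatrix}.$$
Assumption 1 is automatic. The characteristic polynomial is
$$s^4+25.65s^3+190.9s^2+779.828s+1479.408,$$
with roots approximately $-2.41\pm3.96i$, $-4.13$ and $-16.70$. An eigenvector with zero first entry would require a common root of $5.7s+16.08$ and $s^2+9.8s+32$. The quadratic has no real root, so all modes are visible and Assumption 2 holds.

Here $\lambda_2/\lambda_1\approx1.71>3/2$, so the second mode sets the constant: $\mu\approx5.84$. Also $g=(0.2/92.463)(8,-4.02)^T$. For a fixed amplitude limit,
$$\mathcal X_0-\mathcal X^*=\frac{\|g\|}{\mu}\,\varepsilon\log\frac1\varepsilon+O(\varepsilon),\qquad\frac{\|g\|}\mu\approx3.3\times10^{-3}.$$
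Linear controllers achieve only $O(\varepsilon)$, and the controller of [1] achieves no worst-case reduction.

**Both regimes under the Euclidean constraint.** Let $\mathcal S$ be the unit sphere, $B=I_3$, $\lambda>1$ and
$$A=\begin{pmatrix}A_0&0\\b^T&-\lambda\end{pmatrix},\qquad A_0=\begin{pmatrix}-1+\kappa&1\\-1&-1-\kappa\end{pmatrix}.$$
The eigenvalues are $-1\pm i\sqrt{1-\kappa^2}$ and $-\lambda$, the last with eigenvector $e_3$.

First let $b=0$. At $\kappa=0$, we have $h\le1-cp_3^2$, with $h=1$ on the equator $p=(\cos\theta,\sin\theta,0)$. As in Proposition 1(ii), $h$ is $C^3$ near the equator, and it is even in $p_3$. So for small $\kappa$ its maximizers stay on the equator and are nondegenerate in $p_3$. On the equator,
$$\partial_\kappa h\big|_{\kappa=0}=\int_0^\infty e^{-s}\cos(2\theta+2s)\,ds=\frac{\cos2\theta-2\sin2\theta}5,$$
and $(h-1)/\kappa$ converges to this function in $C^2$. For small $\kappa>0$ there is therefore exactly one pair of maximizers, and it is nondegenerate. The plant is regular, and it remains so for small $b$ by Proposition 1(ii).

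On the equator $h$ does not depend on $b$, while $\partial h/\partial p_3=b^T\bar z$, where
$$\bar z=\int_0^\infty\!\!\int_0^se^{-\lambda\sigma}e^{A_0(s-\sigma)}\operatorname{dir}\big(e^{A_0^Ts}(\cos\theta,\sin\theta)^T\big)\,d\sigma\,ds .$$
At $\kappa=0$ we have $\|\bar z\|=(1+\lambda^2)^{-1/2}$ for every $\theta$, so $\bar z\ne0$ for small $\kappa$. Choose a small $b$ with $b^T\bar z\ne0$ at the equatorial maximizer. The worst direction then leaves the equator, and the third mode is visible. Thus (10) holds with
$$\mu=\max\{2,\ 2\lambda-1\}.$$
Both regimes occur for three-state plants under the Euclidean constraint of [1].

## V. Conclusion

For stable plants with a nondegenerate worst case, (10) gives the state constraint that a small input rate buys, with its sharp constant. An explicit controller attains it without identifying the plant. When the slowest mode oscillates, the logarithmic gain requires nonlinear feedback, which reads the sign of the coming peak from the second mode.

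The result is asymptotic, and the remainder constant has not been evaluated. It assumes exact state measurement and does not address the tracking of a nonzero reference. Tied worst cases, several equally slow modes and noisy measurements remain open.

## References

[1] P. Ghosh and S. Bhasin, "State constrained model reference adaptive control with input amplitude and rate limits," arXiv:2505.22346, 2025.

[2] S. Z. Yong and E. Frazzoli, "Asymptotic adaptive tracking with input amplitude and rate constraints and bounded disturbances," *IEEE Conf. Decision and Control*, 2014.

[3] P. Ghosh and S. Bhasin, "State and input constrained model reference adaptive control," arXiv:2206.13084, 2022.

[4] S. Chattopadhyay, S. Sukumar and V. Natarajan, "Model reference adaptive control for state and input constrained linear systems," arXiv:2308.12170, 2023.

[5] B. Dey, A. Dhar, S. K. Pandey and A. Sengupta, "Adaptive MPC for constrained trajectory tracking of uncertain LTI system with input-rate limits," arXiv:2605.04656, 2026.

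[6] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, 1999.

[7] J. S. Shamma, "Optimization of the $\ell^\infty$-induced norm under full state feedback," *IEEE Trans. Automatic Control*, vol. 41, 1996.

[8] J. Yoon, H. Hussain and A. M. Annaswamy, "Feasibility of simultaneous input-output constraints for tracking in a class of LTI systems: Part I," arXiv:2610.02151, 2026.

[9] P. Seiler, A. A. Ozdemir and G. J. Balas, "Performance limits with preview information and actuator rate constraints," *American Control Conf.*, 2012.

[10] P. Trodden, J. M. Maestre and H. Ishii, "On the limits of robust control under adversarial disturbances," arXiv:2507.03630, 2025.

[11] A. A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Automatic Control*, vol. 40, 1995.

[12] W.-H. Chen, J. Yang, L. Guo and S. Li, "Disturbance-observer-based control and related methods: An overview," *IEEE Trans. Industrial Electronics*, vol. 63, 2016.

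[13] D. Drusvyatskiy and A. S. Lewis, "Generic nondegeneracy in convex optimization," *Proc. American Mathematical Society*, vol. 139, 2011.

[14] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.
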